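# A short proof of the first-order validity of approximate regeneration blocks for Markovian U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Harris chain can be cut into approximate regeneration blocks by running Nummelin's splitting with an estimated transition density. Bertail and Clémençon stated that these blocks give a consistent variance estimator, a studentized central limit theorem and a valid bootstrap for nondegenerate U-statistics with bounded kernel. This note gives a short self-contained proof. It rests on one observation: if each exact regeneration time is kept with probability 1/2, then with high probability all the retained times are also approximate regeneration times. The chain is assumed positive recurrent, with a one-step minorization whose density is bounded below on the small set. Beyond this, the proof needs only a second moment for the block length and uniform consistency of the density estimator on the small set, at no particular rate. The variance estimator has to be computed from the centred kernel. The limit of the uncentred version, which is the one originally printed, is also found, and an example shows that it can differ from the asymptotic variance.

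## 1 Introduction

### 1.1 On inference from approximate regeneration blocks

The splitting technique of [2] and [14] divides the path of a Harris chain into i.i.d. blocks. The cutting times depend on the transition density, so a statistician cannot generate them. Bertail and Clémençon [3], [4] proposed to generate them from an estimate of that density and to treat the resulting blocks as exact. The difficulty is that the estimate depends on the whole path, so the approximate blocks are neither independent nor identically distributed.

The survey [3] quotes its second-order results from other articles. The principal result on this method that it proves itself is its Theorem 10, on U-statistics, and that theorem is the subject of this note. The proof in [3] rests on a coupling and on several lemmas from [4], which bound the deviations between exact and approximate block quantities. It then adapts the bootstrap proof of [4]. The method of [4] has since been used for empirical likelihood [10], empirical processes [9] and the wild bootstrap [8]. The renewal approach to U-statistics is developed further in [5], which I know only through its abstract.

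The proof below replaces the deviation bounds by a domination argument. The exact and approximate divisions of the path refine one common division, whose pieces are i.i.d. They differ on a vanishing proportion of these pieces. The ordinary law of large numbers then shows that the two empirical block distributions are close in weighted total variation. This single estimate transfers all the required block averages at once. What remains is one proposition on i.i.d. blocks, used first for the chain and then for the bootstrap.

Several ingredients are borrowed. Coupling the two splittings is the idea of [4], and applying Hoeffding's decomposition [11] to blocks is that of [3]. Random indices are handled as in Anscombe's theorem [1]. Treating the bootstrap as sampling from a converging sequence of laws goes back to [6]; see [15] for the mean of an atomic chain. That regeneration times may be thinned is standard. I have not seen thinning used to dominate the approximate blocks.

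### 1.2 Outline

Section 2 fixes the notation and assumptions. Section 3 states the theorem and relates it to the statement in [3], including the centring that the latter omits. Section 4 treats independent blocks. Section 5 compares exact and approximate blocks, proves the theorem and gives two examples. Section 6 contains some remarks on its scope.

## 2 Theoretical background

### 2.1 Notation and definitions

Let $X$ be a positive Harris recurrent chain on a countably generated space $E$, with invariant probability $\mu$ and arbitrary initial law. Suppose that it has a transition density $p$ with respect to a $\sigma$-finite measure $\lambda$. Fix a set $S$ with $\mu(S)>0$, a number $\delta>0$ and a probability density $\gamma$ vanishing outside $S$, such that
$$p(x,y)\ge\delta\gamma(y)\qquad\text{for all }x\in S\text{ and }\lambda\text{-almost all }y.$$

A *block* is an element $b=(x_1,\dots,x_k)$ of $\mathbb T=\bigcup_{k\ge1}E^k$. Its length is $\ell(b)=k$. For a function $f$ on $E$, put $f(b)=\sum_i f(x_i)$. For a symmetric measurable kernel $U:E^2\to\mathbb R$ and $c\in\mathbb R$, put
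$$\omega(b,b')=\sum_{x\in b}\sum_{y\in b'}U(x,y),\qquad \omega_c(b,b')=\omega(b,b')-c\,\ell(b)\ell(b'),$$
where entries are counted with multiplicity. Thus $\omega_c$ is the block kernel of $U-c$. The integral of $H$ against a measure $Q$ is written $QH$, and $\Phi$ is the standard normal distribution function.

### 2.2 Exact and approximate blocks

Let $p_n$ be an estimator of $p$ computed from $X_1,\dots,X_{n+1}$, positive at the observed transitions. Set
$$q_i=\frac{\delta\,\mathbb I\{X_i\in S\}\,\gamma(X_{i+1})}{p(X_i,X_{i+1})},\qquad 
\hat q_i=\frac{\delta\,\mathbb I\{X_i\in S\}\,\gamma(X_{i+1})}{p_n(X_i,X_{i+1})}.$$
Let $\eta_1,\eta_2,\dots$ be i.i.d. uniform variables on $(0,1)$, independent of $X$. A time $i\ge1$ is an *exact cut* if $\eta_i\le q_i$. A time $i\le n$ is an *approximate cut* if $\eta_i\le\hat q_i$. The approximate cuts have the distribution prescribed by Algorithm 2 of [3].

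Two consecutive cuts $s<t$ of the same kind delimit the block $(X_{s+1},\dots,X_t)$. The exact blocks are denoted by $\mathcal B_1,\mathcal B_2,\dots$, and $N_n$ of them are complete at time $n$. The approximate blocks are $\hat{\mathcal B}_1,\dots,\hat{\mathcal B}_{\hat N_n}$. The empirical distributions of these two finite families are $\mathcal L_n$ and $\hat{\mathcal L}_n$.

The only Markov chain theory needed is the classical splitting theorem with Kac's formula ([14] and [12, Chapters 5, 10, 17]; see [13] for drawing the cuts given the path):

> There are almost surely infinitely many exact cuts. The $\mathcal B_j$ are i.i.d., with a law $\mathcal L$ such that $\alpha=\mathcal L\ell<\infty$ and $\mathbb E f(\mathcal B_1)=\alpha\mu(f)$ for every measurable $f\ge0$.

In particular, $N_n/n\to1/\alpha$ almost surely.

### 2.3 Basic assumptions

$\mathcal H_a$: *$\inf_S\gamma>0$, and $\Delta_n=\sup_{S\times S}|p_n-p|\to0$ in probability.*

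$\mathcal H_b$: *There is a measurable $w:E\to[1,\infty)$ such that $|U(x,y)|\le w(x)w(y)$ and $\mathbb E\,w(\mathcal B_1)^2<\infty$.*

For bounded $U$, take $w$ constant, so that $\mathcal H_b$ reads $\mathbb E\,\ell(\mathcal B_1)^2<\infty$. The number $w(b)\ge\ell(b)$ is called the *weight* of $b$. On $\mathbb T$, the symbol $w^2$ always means the square of the weight.

The parameter of interest is $\theta=\mu^{\otimes2}U$, written $\mu(U)$ in [3]. Kac's formula gives $\mathcal L^{\otimes2}\omega=\alpha^2\theta$. Define
$$g(b)=\int\omega_\theta(b,b')\,\mathcal L(db'),\qquad \sigma^2=\mathcal Lg^2,\qquad \Sigma^2=4\alpha^{-3}\sigma^2 .$$

$\mathcal H_c$: *$\sigma^2>0$.*

## 3 U-statistics and the approximate regenerative block-bootstrap

### 3.1 The statistics

Let $T_n=\{n(n-1)\}^{-1}\sum_{1\le i\ne j\le n}U(X_i,X_j)$. For a list of blocks $\mathbf b=(b_1,\dots,b_N)$, let $T(\mathbf b)$ be the same statistic computed from their concatenation. The jackknife estimator of [7], applied to blocks, is
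$$J(\mathbf b,c)=\frac{N-1}{(N-2)^2}\sum_{k=1}^N(r_k-\bar r)^2,\qquad r_k=\frac1{N-1}\sum_{l\ne k}\omega_c(b_k,b_l),$$
where $\bar r$ is the mean of the $r_k$. Undefined expressions are set to $0$. With $\hat{\mathbf B}$ the list of approximate blocks, put
$$\hat T_n=T(\hat{\mathbf B}),\qquad \hat\Sigma_n^2(c)=4\Big(\frac{\hat N_n+1}{n}\Big)^3J(\hat{\mathbf B},c).$$

**Algorithm 1** (*approximate regenerative block-bootstrap* [3], [4])

1. Draw blocks $\mathcal B_1^*,\mathcal B_2^*,\dots$ independently from $\hat{\mathcal L}_n$.
2. Keep the longest list $\mathbf B^*=(\mathcal B_1^*,\dots,\mathcal B^*_{N^*})$ whose total length $n^*$ is at most $n$.
3. Compute $T_n^*=T(\mathbf B^*)$ and $\Sigma_n^{*2}(c)=4\{(N^*+1)/n^*\}^3J(\mathbf B^*,c)$.

The symbol $\mathbb P^*$ denotes probability given $X$ and $\eta$. Convergence in probability, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the joint law of all the variables. If $\zeta_n=o_{\mathbb P}(1)$, then $\mathbb P^*(|\zeta_n|>\varepsilon)\to0$ in probability, so Slutsky's lemma also applies conditionally.

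### 3.2 Main result

Put
$$\Sigma^2(c)=4\alpha^{-3}\operatorname{Var}\big(g(\mathcal B_1)+\alpha(\theta-c)\ell(\mathcal B_1)\big),$$
so that $\Sigma^2(\theta)=\Sigma^2$.

**Theorem 1.** *Assume $\mathcal H_a$, $\mathcal H_b$ and $\mathcal H_c$. For every initial law, as $n\to\infty$:*

*(a) $\sqrt n\,(T_n-\theta)\Rightarrow\mathcal N(0,\Sigma^2)$ and $\hat T_n-T_n=o_{\mathbb P}(n^{-1/2})$.*

*(b) $\sup_x\big|\mathbb P^*\big(\sqrt{n^*}(T_n^*-\hat T_n)\le x\big)-\Phi(x/\Sigma)\big|\to0$ in probability.*

*(c) If $c_n\to c\in\mathbb R$ in probability, then $\hat\Sigma_n^2(c_n)$ and $\Sigma_n^{*2}(c_n)$ tend to $\Sigma^2(c)$ in probability.*

*Consequently, with $\hat\Sigma_n=\hat\Sigma_n(\hat T_n)$ and $\Sigma_n^*=\Sigma_n^*(T_n^*)$,*
$$\hat\Sigma_n^2\xrightarrow{\ \mathbb P\ }\Sigma^2,\qquad \sqrt n\,(T_n-\theta)/\hat\Sigma_n\Rightarrow\mathcal N(0,1),\tag{1}$$
$$\sup_x\Big|\mathbb P^*\Big(\frac{\sqrt{n^*}(T_n^*-\hat T_n)}{\Sigma_n^*}\le x\Big)-\mathbb P\Big(\frac{\sqrt n(\hat T_n-\theta)}{\hat\Sigma_n}\le x\Big)\Big|\xrightarrow{\ \mathbb P\ }0.\tag{2}$$

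*With $\hat\Sigma_n=\hat\Sigma_n(0)$ and $\Sigma_n^*=\Sigma_n^*(0)$ instead, (2) holds whenever $\Sigma^2(0)>0$, and (1) holds if and only if $\Sigma^2(0)=\Sigma^2$.*

*Remark 1 (hypotheses).* The hypotheses of [3, Theorem 10] imply those above. Its conditions $\mathcal H_2$ and $\mathcal H_3$ give $\mathcal H_a$. Its condition (i) gives $\mathcal H_c$ and forces $\mu^{\otimes2}|U|>0$. Let $\omega_{|U|}$ and $g_{|U|}$ be the analogues of $\omega$ and $g$ for the kernel $|U|$. Then
$$\alpha\,(\mu^{\otimes2}|U|)\,\ell(\mathcal B_1)=\mathbb E\big(\omega_{|U|}(\mathcal B_1,\mathcal B_2)\mid\mathcal B_1\big)-g_{|U|}(\mathcal B_1).$$
Its conditions (ii) and (iii) put both terms on the right in $L^4$. As its kernel is bounded, $\mathcal H_b$ follows. Its condition $\mathcal H_4$ and its moment conditions on the initial block are not needed.

*Remark 2 (centring).* Statements (1) and (2) are the conclusions of [3, Theorem 10]. The estimators printed there correspond to $c=0$, although the target $\Sigma^2$ is defined from the centred kernel. This is harmless when $\theta=0$, but Example 1 shows that (1) can fail otherwise. Theorem 1 therefore proves the printed statement in every case where it is true, and proves it in all cases once the kernel is centred.

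## 4 Regenerative case

### 4.1 Consistent block distributions

Call a measurable $H:\mathbb T^3\to\mathbb R$ *admissible* if $|H(b_1,b_2,b_3)|\le Cw(b_1)^2w(b_2)^2w(b_3)^2$ for some constant $C$. Since $w\ge1$, this includes functions of one or two blocks with the corresponding bound.

A sequence of random probability measures $Q_n$ on $\mathbb T$, with $Q_nw^2<\infty$, is called *consistent* if
$$Q_n^{\otimes3}H\to\mathcal L^{\otimes3}H\quad\text{in probability, for every admissible }H.$$
Put $\theta(Q)=Q^{\otimes2}\omega/(Q\ell)^2$. Consistency implies $Q_n\ell\to\alpha$ and $\theta(Q_n)\to\theta$. Here and in the proofs below, limits of random variables are in probability unless stated otherwise.

**Lemma 1.** *Assume $\mathcal H_b$. Let $\mathbf b=(b_1,\dots,b_N)$ be a random list depending on $n$, with total length $m$ and empirical distribution $P_n$. Suppose that $N/n\to1/\alpha$, that $P_n$ is consistent and that $c_n\to c$. Then*
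$$m/n\to1,\qquad T(\mathbf b)=\theta(P_n)+O_{\mathbb P}(n^{-1}),\qquad J(\mathbf b,c_n)\to\alpha^3\Sigma^2(c)/4 .$$

*Proof.* The first claim follows from $m=NP_n\ell$. For the second, let $x_1,\dots,x_m$ be the concatenated entries. Then
$$m(m-1)T(\mathbf b)=m^2\theta(P_n)-\sum_iU(x_i,x_i),$$
and the last sum is at most $NP_nw^2=O_{\mathbb P}(n)$ in absolute value.

For the third, put $\psi_n(b)=\int\omega_{c_n}(b,b')P_n(db')$. Its variance under $P_n$ is
$$P_n^{\otimes3}\big[\omega_{c_n}(b_1,b_2)\,\omega_{c_n}(b_1,b_3)\big]-\big(P_n^{\otimes2}\omega_{c_n}\big)^2 .$$
This is a quadratic polynomial in $c_n$ whose coefficients converge by consistency. Its limit is the variance of $\int\omega_c(\mathcal B_1,b')\mathcal L(db')=g(\mathcal B_1)+\alpha(\theta-c)\ell(\mathcal B_1)$. Moreover,
$$\tfrac{N-1}{N}\,r_k=\psi_n(b_k)-\omega_{c_n}(b_k,b_k)/N .$$
The mean square over $k$ of the last term is at most
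$$(1+|c_n|)^2N^{-3}\sum_kw(b_k)^4\le(1+|c_n|)^2N^{-1}(P_nw^2)^2\to0.$$
Hence the empirical variance of the $r_k$ has the same limit as that of $\psi_n$, and so does $J(\mathbf b,c_n)$. ∎

### 4.2 Limit theorems for a random number of independent blocks

**Proposition 1.** *Assume $\mathcal H_b$ and $\mathcal H_c$. Let $Q_n$ be consistent and measurable for a $\sigma$-field $\mathcal G_n$. Given $\mathcal G_n$, let $\xi_1,\xi_2,\dots$ be i.i.d. with law $Q_n$. Let $N\le n$ be any random integer with $N/n\to1/\alpha$, and let $P_n$ be the empirical distribution of $\xi_1,\dots,\xi_N$. Then $P_n$ is consistent, and*
$$\sup_x\Big|\mathbb P\big(\sqrt n\{\theta(P_n)-\theta(Q_n)\}\le x\mid\mathcal G_n\big)-\Phi(x/\Sigma)\Big|\to0\quad\text{in probability.}$$

*Proof. Consistency.* It suffices to consider an admissible $H\ge0$. Put $V_k(H)=\sum_{i,j,l\le k}H(\xi_i,\xi_j,\xi_l)$. We first show that
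$$k^{-3}V_k(H)\to\mathcal L^{\otimes3}H\quad\text{for deterministic }k=k_n\to\infty.\tag{3}$$
For bounded $H$, the left side has conditional mean $Q_n^{\otimes3}H+O(1/k)$. Its conditional variance is $O(1/k)$, because only $O(k^5)$ pairs of triples share an index. This gives (3).

In general, let $H_K$ equal $H$ when all three weights are at most $K$, and $0$ otherwise. Writing $A_k$ for the average over $\xi_1,\dots,\xi_k$, we have
$$0\le k^{-3}V_k(H-H_K)\le3C\,A_k(w^2\mathbb I\{w>K\})\,(A_kw^2)^2 .$$
The conditional means of the two averages tend to $\mathcal L(w^2\mathbb I\{w>K\})$ and $\mathcal Lw^2$. Apply Markov's inequality, then let $n\to\infty$ and $K\to\infty$ in that order. This proves (3).

Finally, $V_k(H)$ increases with $k$, and $N$ lies between the two integers $\lfloor(1\pm\varepsilon)n/\alpha\rfloor$ with probability tending to one. So (3) also holds with $k=N$.

*Asymptotic normality.* Put $\theta_n=\theta(Q_n)$ and
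$$g_n(b)=\int\omega_{\theta_n}(b,b')Q_n(db'),\qquad d_n(b,b')=\omega_{\theta_n}(b,b')-g_n(b)-g_n(b').$$
Then $Q_ng_n=0$, and $d_n$ has $Q_n$-integral zero in each variable. Also $|g_n(b)|\le C_nw(b)$ and $|d_n(b,b')|\le C_nw(b)w(b')$, where $C_n=(1+|\theta_n|)(1+2Q_nw)=O_{\mathbb P}(1)$. With
$$R_j=\sum_{i\le j}g_n(\xi_i),\qquad D_j=\sum_{i<l\le j}d_n(\xi_i,\xi_l),$$
Hoeffding's decomposition reads
$$(NP_n\ell)^2\{\theta(P_n)-\theta_n\}=2NR_N+2D_N+\sum_{i\le N}d_n(\xi_i,\xi_i).\tag{4}$$
The last sum is at most $C_nNP_nw^2=O_{\mathbb P}(n)$ in absolute value. Given $\mathcal G_n$, the sequence $(D_j)$ is a martingale. The summands $d_n(\xi_i,\xi_l)$ are orthogonal, so $\mathbb E(D_n^2\mid\mathcal G_n)\le n^2C_n^2(Q_nw^2)^2$. Doob's inequality gives $|D_N|\le\max_{j\le n}|D_j|=O_{\mathbb P}(n)$.

For the linear term, consistency and $\theta_n\to\theta$ give
$$Q_ng_n^2=Q_n^{\otimes3}\big[\omega_{\theta_n}(b_1,b_2)\,\omega_{\theta_n}(b_1,b_3)\big]\to\sigma^2 .$$
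For fixed $\varepsilon,K>0$, with probability tending to one,
$$Q_n\big(g_n^2\,\mathbb I\{|g_n|>\varepsilon\sqrt n\}\big)\le C_n^2\,Q_n\big(w^2\mathbb I\{w>K\}\big).$$
By consistency, and since $K$ is arbitrary, the left side tends to $0$. Let $k=\lfloor n/\alpha\rfloor$, and apply Lindeberg's theorem along subsequences on which these limits hold almost surely. It shows that the conditional law of $R_k/\sqrt n$ tends to $\mathcal N(0,\sigma^2/\alpha)$ in probability.

By Kolmogorov's inequality,
$$\mathbb P\Big(\max_{|j-k|\le\varepsilon n}|R_j-R_k|>t\sqrt n\ \Big|\ \mathcal G_n\Big)\le2\varepsilon\,Q_ng_n^2/t^2 ,$$
so $R_N-R_k=o_{\mathbb P}(\sqrt n)$. Since $NP_n\ell/n\to1$, identity (4) becomes
$$\sqrt n\{\theta(P_n)-\theta_n\}=\frac2\alpha\,\frac{R_k}{\sqrt n}+o_{\mathbb P}(1).$$
The limiting variance is $4\sigma^2/\alpha^3=\Sigma^2$. The convergence is uniform in $x$ because $\Phi$ is continuous. ∎

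## 5 General case

### 5.1 Common cuts

For a signed measure $M$ on $\mathbb T$, put $\|M\|=\int w^2\,d|M|$. Let $M_n=N_n\mathcal L_n$ and $\hat M_n=\hat N_n\hat{\mathcal L}_n$ be the counting measures of the two families of blocks. Let $e_n$ be the sum of $w(X_i)$ over the times $i\le n$ left uncovered by at least one family.

**Lemma 2.** *Under $\mathcal H_a$ and $\mathcal H_b$,*
$$\|\hat M_n-M_n\|=o_{\mathbb P}(n),\qquad e_n=o_{\mathbb P}(\sqrt n),\qquad \sum_{i\le n}w(X_i)=O_{\mathbb P}(n).$$

*Proof.* Put $\kappa=\delta\inf_S\gamma$. We work on the event $\{\Delta_n\le\kappa/2\}$, which depends only on $X$ and has probability tending to one. If $(X_i,X_{i+1})\notin S^2$, then $q_i=\hat q_i=0$. Otherwise, almost surely, $p\ge\kappa$ and $p/2\le p_n\le2p$ at that point. In both cases, for $i\le n$,
$$\hat q_i\ge q_i/2,\qquad|\hat q_i-q_i|\le2\Delta_n/\kappa.\tag{5}$$
Call $i\le n$ a *disagreement* if it is a cut of exactly one kind. By (5), the number $Z_n$ of disagreements satisfies $\mathbb E(Z_n\mid X)\le2n\Delta_n/\kappa$. Hence $Z_n=o_{\mathbb P}(n)$.

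Now let $t_1<t_2<\cdots$ be the times $i$ at which $\eta_i\le q_i/2$. They do not depend on $p_n$, and by (5) **every $t_j\le n$ is both an exact and an approximate cut**. Put $t_0=0$, $I_j=(t_j,t_{j+1}]$ and $W_j=\sum_{i\in I_j}w(X_i)$.

Given $X$ and the exact cuts, the variables $\eta_i/q_i$ at those cuts are independent and uniform on $(0,1)$. So the $t_j$ are selected from the exact cuts by fair coin tosses independent of the blocks. It follows that $W_0<\infty$ almost surely and that $W_1,W_2,\dots$ are i.i.d. Each of the latter is distributed as $w(\mathcal B_1)+\dots+w(\mathcal B_G)$, where $G$ is independent of the blocks and $\mathbb P(G=k)=2^{-k}$ for $k\ge1$. Therefore
$$\mathbb EW_1^2\le\mathbb EG^2\;\mathbb E\,w(\mathcal B_1)^2<\infty .$$

Every block counted by $M_n$ or $\hat M_n$ lies within a single $I_j$ with $j\le n$. The squared weights of the blocks of one family within $I_j$ sum to at most $W_j^2$. If $j\ge1$ and $I_j\subset[1,n]$ contains no disagreement, the two families divide $I_j$ identically. The only intervals that contribute to $\hat M_n-M_n$ are thus $I_0$, the interval containing $n$, and at most $Z_n$ others. For every $K>0$, this gives
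$$\|\hat M_n-M_n\|\le2W_0^2+2K(Z_n+1)+2\sum_{j=1}^nW_j^2\,\mathbb I\{W_j^2>K\}.$$
After division by $n$, the right side tends to $2\,\mathbb E(W_1^2\mathbb I\{W_1^2>K\})$ by the law of large numbers. Letting $K\to\infty$ proves the first claim.

An uncovered time belongs to $I_0$ or to the interval containing $n$, so $e_n\le W_0+\max_{1\le j\le n}W_j$. This is $o_{\mathbb P}(\sqrt n)$, because the squared maximum is at most $K+\sum_{j=1}^nW_j^2\mathbb I\{W_j^2>K\}$ for every $K$. Finally, $\sum_{i\le n}w(X_i)\le\sum_{j=0}^nW_j=O_{\mathbb P}(n)$. ∎

### 5.2 Proof of Theorem 1

*Exact blocks.* Apply Proposition 1 with $Q_n=\mathcal L$, $\xi_j=\mathcal B_j$, $N=N_n$ and trivial $\mathcal G_n$. It shows that $\mathcal L_n$ is consistent. Together with Lemma 1, it also shows that $\tilde T_n=T(\mathcal B_1,\dots,\mathcal B_{N_n})$ satisfies
$$\sqrt n(\tilde T_n-\theta)\Rightarrow\mathcal N(0,\Sigma^2).\tag{6}$$

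*Approximate blocks.* Since $w\ge1$, Lemma 2 gives $\hat N_n-N_n=o_{\mathbb P}(n)$. Hence $\hat N_n/n\to1/\alpha$, and
$$\|\hat{\mathcal L}_n-\mathcal L_n\|\le\frac{\|\hat M_n-M_n\|}{\hat N_n}+\Big|\frac{N_n}{\hat N_n}-1\Big|\,\|\mathcal L_n\|\to0 .$$
For admissible $H$, changing one factor at a time gives
$$\big|\hat{\mathcal L}_n^{\otimes3}H-\mathcal L_n^{\otimes3}H\big|\le3C\,\|\hat{\mathcal L}_n-\mathcal L_n\|\,\max\big(\|\hat{\mathcal L}_n\|,\|\mathcal L_n\|\big)^2\to0 .$$
So $\hat{\mathcal L}_n$ is consistent. Lemma 1 now gives (c) for $\hat\Sigma_n^2$, and also $\hat T_n=\theta(\hat{\mathcal L}_n)+O_{\mathbb P}(n^{-1})$.

Let $\tilde n$ and $\hat n$ be the total lengths of the exact and approximate families. Both are $n(1+o_{\mathbb P}(1))$ by Lemma 1. The quantities $\tilde n(\tilde n-1)(\tilde T_n-\theta)$ and $\hat n(\hat n-1)(\hat T_n-\theta)$ arise from
$$n(n-1)(T_n-\theta)=\sum_{1\le i\ne j\le n}\{U(X_i,X_j)-\theta\}$$
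by deleting terms that have an uncovered index. By Lemma 2, the deleted terms have total absolute value at most
$$2(1+|\theta|)\,e_n\sum_{i\le n}w(X_i)=o_{\mathbb P}(n^{3/2}).$$
With (6), this proves (a).

*Bootstrap blocks.* Take $Q_n=\hat{\mathcal L}_n$, $\xi_j=\mathcal B_j^*$ and $\mathcal G_n=\sigma(X,\eta)$. For $t>0$, the variable $n^{-1}\sum_{j\le tn}\ell(\mathcal B_j^*)$ has conditional mean tending to $t\alpha$ and conditional variance at most $t\,\hat{\mathcal L}_nw^2/n$. It therefore tends to $t\alpha$. Taking $t$ on either side of $1/\alpha$ gives $N^*/n\to1/\alpha$.

Proposition 1 now applies, so the empirical distribution $P_n^*$ of $\mathbf B^*$ is consistent. Lemma 1 gives (c) for $\Sigma_n^{*2}$, as well as $n^*/n\to1$ and
$$T_n^*-\hat T_n=\theta(P_n^*)-\theta(\hat{\mathcal L}_n)+O_{\mathbb P}(n^{-1}).$$
The limit theorem in Proposition 1 then gives (b).

*Studentization.* Both $\hat T_n$ and $T_n^*$ tend to $\theta$. The remaining statements follow from (a), (b), (c) and Slutsky's lemma, with $c=\theta$ or $c=0$. In particular, when $\Sigma^2(c)>0$, both distribution functions in (2) tend uniformly to $\Phi(x\Sigma(c)/\Sigma)$. ∎

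### 5.3 Some illustrative examples

**Example 1: the need for centring.** Let the $X_i$ be i.i.d. uniform on $S=[0,1]$, with $\gamma=p=p_n=1$, $\delta=1/2$ and $U(x,y)=x+y$. All the hypotheses of [3, Theorem 10] hold. The cuts are fair coin tosses independent of $X$, so $\alpha=2$ and $\operatorname{Var}\ell(\mathcal B_1)=2$. Here $\theta=1$ and $g(b)=2\sum_i(x_i-\frac12)$. The variable $g(\mathcal B_1)$ has variance $2/3$ and is uncorrelated with $\ell(\mathcal B_1)$. Hence
$$\Sigma^2=\tfrac13,\qquad\Sigma^2(0)=\tfrac12\big(\tfrac23+8\big)=\tfrac{13}3 .$$
The uncentred estimator converges to thirteen times the asymptotic variance.

**Example 2: the sample mean.** Take $U(x,y)=\{f(x)+f(y)\}/2$ and $w=1+|f|$. Then $T_n$ is the sample mean of $f$, and
$$\Sigma^2=\alpha^{-1}\,\mathbb E\{f(\mathcal B_1)-\mu(f)\ell(\mathcal B_1)\}^2 .$$
The variance estimators used for the mean in [3] have the form $P[(f-\theta(P)\ell)^2]/P\ell$, with $P=\hat{\mathcal L}_n$ or $P=P_n^*$. They tend to $\Sigma^2$ because these two distributions are consistent. The central limit theorems and the bootstrap validity for the mean in [3, Theorems 4 and 7] thus hold under $\mathcal H_a$, $\mathbb E\,w(\mathcal B_1)^2<\infty$ and $\Sigma^2>0$.

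## 6 Concluding remarks

- The estimator $p_n$ enters the proof only through (5). Its dependence on the path plays no role, and no sample splitting is needed.
- Assumption $\mathcal H_b$ allows unbounded kernels such as $(x-y)^2/2$, with $w(x)=1+x^2$, when the corresponding block moment is finite. Kernels with no such product bound are not treated.
- The argument is of first order. It does not address the bias and Edgeworth expansions or the second-order bootstrap rates surveyed in [3], nor the results there on robustness and extreme values.
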